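\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hel}{D_{\mathrm H}}
\newcommand{\Alg}{\mathtt{Alg}_{\mathtt{off}}}
\newcommand{\Pimix}{\Pi_{\mathrm{mix}}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hreg}{\widehat{\mathrm{reg}}}
\newcommand{\hV}{\widehat V}
\newcommand{\hM}{\widehat M}
\newcommand{\tO}{\widetilde O}
\newcommand{\lab}[1]{\textup{\textsf{#1}}}

\title{Double Oracle Efficiency under Coverability:\\
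$H\log\log T$ Rounds Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline-oracle-efficient algorithms for episodic reinforcement learning run $O(\log\log T)$ epochs and relearn all $H$ layers in each one, for $O(H\log\log T)$ oracle calls in total. The product looks wasteful: $O(H+\log\log T)$ policy updates suffice in tabular Markov decision processes (MDPs), and the known lower bounds are additive. We show that the product is the correct count for a much larger family, the MDPs of bounded coverability. For every contextual model class $\cM$ with coverability $C$, we obtain regret $\tO(\mathrm{poly}(H)\sqrt{CT\log|\cM|})$ from $3H\lceil\log_2\log_2T\rceil$ calls to an offline density-estimation oracle and as many planning calls per context. No tabular or linear structure is used, and the number of calls does not depend on $C$, on $\cM$, or on the number of actions, even logarithmically. Conversely, already for $C=2$ and $H\le\mathrm{polylog}(T)$, every algorithm with such a regret bound needs $(1-o(1))(H-2)\log_2\log_2T$ batches. If the regret must be $\tO(\sqrt t)$ at every time $t\le T$, the correct count in this range of $H$ is $\Theta(H\log T/\log\log T)$. The algorithm replaces trusted occupancy measures by capacitated flows, which are checked against the parts of the oracle's output that layerwise algorithms throw away.
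\end{abstract}

\section{Introduction}
In model-based reinforcement learning (RL), the two expensive operations are fitting a model and planning in it. \citet{hu2026model} call an algorithm \emph{doubly oracle-efficient} if it does both rarely, at a frequency independent of the numbers $S$ and $A$ of states and actions. Their algorithm \texttt{DOERL}, which builds on \citet{qian2024offline}, makes $O(H\log\log T)$ calls of each kind over $T$ episodes of length $H$. Its regret is $\tO(\sqrt T)$ in tabular MDPs and $\tO(T^{3/4})$ in linear MDPs.

The count comes from two nested loops. The outer loop has $O(\log\log T)$ epochs. The inner loop starts from the first layer in every epoch and uses one call per layer to build a \emph{trusted occupancy measure}, the part of the estimated occupancy that the data can certify. Each loop is needed on its own. But in tabular MDPs they can be run one after the other, which takes $O(H+\log\log T)$ batches, and the known batch lower bound is also a sum \citep{qiao2022sample,zhang2022near}. One would therefore guess that the nesting is an artifact of the design. We ask two questions.

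1: \emph{Is there a natural family of MDPs in which all $H$ layers really have to be relearned in every epoch?}

2: \emph{Can the trusted part of a model be certified in that family, with no tabular or linear structure, using $O(H)$ calls per epoch?}

\paragraph{Our Contributions.}
Both answers are yes for MDPs with bounded coverability \citep{xie2023role}. This family includes tabular MDPs, as well as block, exogenous block, and low-rank MDPs with finitely many actions.

First, for every $N\ge1$ we give an algorithm that makes at most $3HN$ calls to each oracle and has regret
\[
\tO\Bigl(H^{11/2}N\sqrt{C\log|\cM|}\;T^{\frac12+2^{-N}}\Bigr)
\]
on any class with coverability $C$ (Corollary~\ref{cor:known}). It also handles stochastic contexts, with planning calls counted per context. For $N=\lceil\log_2\log_2T\rceil$ the regret is $\tO(\sqrt T)$. To our knowledge, earlier offline-oracle algorithms under coverability refit the model after every episode, and their best regret rate was $T^{3/4}$ \citep{amortila2024scalable,foster2024online}. In the tabular case our bound replaces the factor $S^6A^6$ of \citet{hu2026model} by $\sqrt{SA}$ and has the same power of $H$.

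Second, we construct classes with $C=2$ and $\log|\cM|\le HN\log T$ on which every algorithm with $(H-2)N$ batches has regret at least
\[
T^{\frac12+2^{-N-3}}/(32N^2)-1
\]
(Theorem~\ref{thm:lower}). This holds with full knowledge of the class, unlimited computation, and adaptively chosen batch lengths. Thus each halving of the excess regret exponent costs $\Theta(H)$ batches. For $H\le\mathrm{polylog}(T)$, the two results determine the number of batches needed for $\tO(\sqrt T)$ regret up to a factor $(3+o(1))H/(H-2)$.

\paragraph{Paper Structure.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} defines the model. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:theory} states its guarantees, and Section~\ref{sec:lower} gives the lower bounds. Complete proofs are in the Appendix.

\section{Related Works}\label{sec:related}
\paragraph{Oracle-based reinforcement learning}
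The epoch-based reduction to offline estimation is due to \citet{simchi2022bypassing} for contextual bandits, and \citet{qin2026taming} extend it to large action spaces. \citet{qian2024offline} treat contextual tabular MDPs, and \citet{hu2026model} remove $S$ and $A$ from the planning count. With one call per episode, \citet{levy2026towards} obtain regret of order $\sqrt{SAT\log|\cM|}$ in contextual tabular MDPs, with a much better dependence on $H$ than ours. Their lower bound shows that $\sqrt{CT\log|\cM|}$ cannot be improved in general, apart from logarithms and powers of $H$. For low-rank MDPs, \citet{huang2026near} reach near-optimal sample complexity with polynomially many likelihood maximizations. Under coverability alone, $\sqrt T$ regret is attainable by fully adaptive global optimism \citep{xie2023role}. Table~\ref{tab:compare} compares the closest results.

\begin{table}[h]
\caption{Regret for known $T$, omitting logarithms, $\log|\cM|$, powers of $H$, and lower-order terms. Planning calls are per context. For the $T^{3/4}$ bounds only the rate in $T$ is shown.}
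\label{tab:compare}
\centering
\resizebox{\linewidth}{!}{%
\begin{tabular}{lcccc}
\toprule
Paper & Regret & Offline estimation calls & Planning calls & Model type\\
\midrule
\citet{zhang2022near} & $\sqrt{SAT}$ & $O(H+\log\log T)$ batches & -- & tabular\\
\citet{qian2024offline} & $S^2A^{3/2}\sqrt T$ & $O(H\log\log T)$ & $O(HS^2A\log\log T)$ & contextual tabular\\
\citet{levy2026towards} & $\sqrt{SAT}$ & $O(T)$ & $O(T)$ & contextual tabular\\
\citet{hu2026model} & $S^6A^6\sqrt T$ & $O(H\log\log T)$ & $O(H\log\log T)$ & tabular\\
\citet{hu2026model} & $T^{3/4}$ & $O(H\log\log T)$ & $O(H\log\log T)$ & linear\\
\citet{foster2024online} & $T^{3/4}$ & $O(T)$ & $O(T)$ & coverable\\
\textbf{This work} & $\sqrt{CT}$ & $3H\lceil\log_2\log_2T\rceil$ & $3H\lceil\log_2\log_2T\rceil$ & contextual coverable\\
\textbf{This work} (lower bound) & $\sqrt T$ & $\Omega(H\log\log T)$ batches & -- & coverable, $C=2$\\
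\bottomrule
\end{tabular}}
\end{table}

\paragraph{Learning with few batches}
The $\log\log T$ lower bound comes from batched bandits \citep{perchet2016batched,gao2019batched}. Lower bounds that grow with $H$ come from instances that must be uncovered layer by layer \citep{huang2022towards,qiao2022sample,zhang2022near}. Together they give $\Omega(H/\log_AT+\log\log T)$. We use the same two ingredients, and obtain a product by confining one combination lock to each interval of the bandit time grid. For general function classes, the switching costs of \citet{xiong2023general} and \citet{zhao2023nearly} grow with an eluder-type dimension.

\paragraph{Trusted occupancies and clipping}
From \citet{qian2024offline} and \citet{hu2026model} we take the epoch structure, the value-plus-regularizer form of the planning problem, and the comparison of transition probabilities up to a factor $1+O(1/H)$. Lemmas~\ref{lem:hellinger}(b) and~\ref{lem:calibration} are from the latter paper. Clipping an occupancy against the data distribution appears in \citet{huang2023density} and \citet{amortila2024harnessing}, and \citet{almarjani2023active} view coverage as a flow problem. The new ingredients are the demand update \eqref{eq:node-update}--\eqref{eq:edge-update} and the argument that it finishes in $3H$ rounds at every accuracy (Lemma~\ref{lem:coverage}).

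\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$. For a nonnegative function $f$ on a countable set, $|f|$ is the sum of its values. The symbol $\lesssim$ hides absolute constants and $\tO$ hides logarithms. The squared Hellinger distance is $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$, and the total variation distance is at most $\Hel$.

\section{Coverable MDP Model Setup}\label{sec:setup}
The state space is countable, and each state has a countable nonempty set of actions. An episode starts at a fixed state $s^1$ and lasts $H$ steps. A \emph{node} is a triple $x=(h,s,a)$ of a step, a state, and an action. An \emph{edge} is a pair $e=(x,s')$ of a node and a next state. Whenever $e$ and $x$ occur in the same formula, $x$ is the node of $e$.

An MDP $M$ assigns to each node a joint law $M(\cdot\mid x)$ of the reward and the next state. We write $P_M(e)$ for the probability of moving from $x$ to $s'$. In every MDP considered, the total reward of an episode lies in $[0,1]$. Let $\Pi$ be a nonempty set of randomized nonstationary Markov policies, for example all of them. For $\pi\in\Pi$, let $M(\pi)$ be the trajectory law, $\PP^{M,\pi}$ the corresponding probability, $V_M(\pi)$ the expected total reward, and $d_M^\pi(x)$ the probability of visiting $x$.

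\paragraph{Meta-policies.}
A meta-policy $p\in\Pimix$ is a finitely supported distribution on $\Pi$, from which one policy is drawn per episode. The quantities $\PP^{M,p}$, $V_M(p)$, and $d_M^p$ are the corresponding averages.

\paragraph{Contexts.}
Before each episode the learner sees a context $c$, drawn independently from an unknown distribution on a countable set. A \emph{model} $M$ specifies an MDP $M_c$ for each context, and a contextual meta-policy $p$ specifies some $p_c\in\Pimix$ for each context. A single context gives the protocol of \citet{hu2026model}. We set $V_M(p)=\EE_c[V_{M_c}(p_c)]$. For the true model $M_*$ we write $V_*=V_{M_*}$ and
\[
\reg(p)=\sup_{p'}V_*(p')-V_*(p),\qquad \Reg(T)=\sum_{t=1}^T\reg(p^{(t)}),
\]
where $p^{(t)}$ is the contextual meta-policy used in episode $t$.

\begin{assumption}\label{ass:real}
The true model $M_*$ belongs to a given class $\cM$.
\end{assumption}

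\begin{assumption}\label{ass:cov}
There is a known $C\ge1$ with the following property. Each MDP $M_c$ with $M\in\cM$ comes with an \emph{envelope} $\omega_{M_c}$ on nodes such that
\[
d^\pi_{M_c}(x)\le\omega_{M_c}(x)\ \text{ for all }\pi\in\Pi\text{ and }x,
\qquad \sum_{s,a}\omega_{M_c}(h,s,a)\le C\ \text{ for all }h.
\]
\end{assumption}
The smallest envelope is $\sup_\pi d^\pi_{M_c}$, and with it $C$ is the coverability coefficient of \citet{xie2023role}. Different models may have unrelated envelopes, so the learner does not know the true one. Tabular MDPs admit $\omega\equiv1$ and $C=SA$. MDPs of rank $d$ with $A$ actions have $C\le dA$, even with unknown features \citep{huang2023density,amortila2024scalable}.

\paragraph{Offline Density Estimation Oracles.}
We use the oracle of \citet{qian2024offline} and \citet{hu2026model}.
\begin{definition}\label{def:oracle}
The oracle $\Alg$ receives $n$ independent episodes generated by a fixed contextual meta-policy $p$, each labeled with its context and its sampled policy. It returns $\hM\in\cM$ such that, with probability at least $1-\delta$,
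\[
\EE_c\,\EE_{\pi\sim p_c}\bigl[\Hel^2(\hM_c(\pi),M_{*,c}(\pi))\bigr]\le\cE_\cM^\delta(n).
\]
\end{definition}
For finite $\cM$, maximum likelihood gives $\cE_\cM^\delta(n)=2\log(|\cM|/\delta)/n$ under Assumption~\ref{ass:real} \citep[Lemma~A.1]{hu2026model}. The context is simply part of the label.

\paragraph{Policy Optimization Oracles.}
One planning call maximizes an estimated value plus a concave regularizer over $\Pimix$. Our regularizer is the value of a flow problem, so the call solves the linear program \eqref{eq:plan} and returns both the mixture and the flows. Like \citet{hu2026model}, we count calls. We make no claim about the running time of a single call.

\section{Double-Oracle-Efficient Reinforcement Learning: Coverable MDP}\label{sec:alg}
\subsection{Algorithm Design}
Epoch $m$ consists of $3H$ segments of $n_m$ episodes each, and it outputs a model $\hM_m$. We write $\hV_m=V_{\hM_m}$ and $\hreg_m(p)=\sup_{p'}\hV_m(p')-\hV_m(p)$. The epoch has a weight $\eta_m>0$ and a set of \emph{scales}
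\[
\cJ_m=\{16H,\ 32H,\ 64H,\ \dots,\ J_{\max}\},\qquad W_m=J_{\max}^2 .
\]
Roughly, the goal at scale $J$ is to collect data that cover most trajectories of every good policy with density ratio $J^2$.

Segments are not assigned to layers. The algorithm instead maintains a \emph{ledger} $\nu_k$, which estimates how much each node has been visited in the epoch, and a \emph{demand} $D_k^J$ on nodes and edges for each scale. \texttt{DOERL} retains only layer $h$ of its $h$-th fitted model. We use the entire fit, because its earlier layers reveal where the executed policy actually went.

\begin{algorithm}[h]
\caption{Doubly oracle-efficient RL with trusted flows}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE segment lengths $n_1,n_2,\dots$, confidence $\delta\in(0,1)$, coverability $C$, oracle $\Alg$.
\STATE Choose any $\hM_0\in\cM$.
\FOR{epoch $m=1,2,\dots$}
\STATE Set $\delta_m,\eta_m,\cJ_m$ as in Theorem~\ref{thm:main}. Put $M_0=\hM_{m-1}$ and $\nu_0=0$.
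\STATE For $J\in\cJ_m$, put $D_1^J=64\,\omega_{M_0}/J^2$ on nodes and $D_1^J=0$ on edges.
\FOR{segment $k=1,\dots,3H$}
\STATE Solve \eqref{eq:plan} to obtain $p_k$ and the flows $(f_k^J)_{J\in\cJ_m}$.
\STATE Execute $\bar p_k=\frac12p_k+\frac1{2k}\sum_{j\le k}p_j$ for $n_m$ episodes.
\STATE Call $\Alg$ on these episodes at confidence $\delta_m$ to obtain $M_k$.
\STATE Put $d_k=d_{M_k}^{p_k}$ and $\nu_k=\nu_{k-1}+d_k$. Update the demands by \eqref{eq:node-update}--\eqref{eq:edge-update}.
\ENDFOR
\STATE Put $\hM_m=M_{3H}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The policies, flows, ledgers, and demands in Algorithm~\ref{alg:main} are defined separately for each context, with a fixed rule for choosing among solutions of \eqref{eq:plan}. Only the fitted models need to be stored. When a new context arrives, these objects are recomputed for it, as in \citet{qian2024offline}. Hence $N$ epochs use $3HN$ estimation calls in total and at most $3HN$ planning calls per context.

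\subsection{Per-Epoch Detailed Construction}
Fix an epoch and a context, and drop them from the notation. Write $P_k=P_{M_k}$ and $P_*=P_{M_*}$.

A \emph{route} $\sigma=(e_1,\dots,e_{h-1};y)$ lists the first $h-1$ edges of a trajectory, called its \emph{interior edges}, and a \emph{destination} $y$. The destination is either the $h$-th node or the $h$-th edge of that trajectory. Let $\PP^{M,p}(\sigma)$ be the probability that the trajectory agrees with $\sigma$. A \emph{flow} is a nonnegative function $f$ on routes. Its \emph{traffic} and its \emph{deliveries} are
\[
U_f(e)=\sum_{\sigma:\ e\text{ is interior to }\sigma}f(\sigma),
\qquad
g_f(y)=\sum_{\sigma:\ \sigma\text{ has destination }y}f(\sigma).
\]
Thus $|g_f|=|f|$ and $|U_f|\le H|f|$.

\begin{definition}\label{def:trusted}
In segment $k$, a flow $f$ is \emph{trusted for $p$ at scale $J$} if, for all routes $\sigma$, edges $e$, and destinations $y$,
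\[
f(\sigma)\le\PP^{M_{k-1},p}(\sigma),\qquad
U_f(e)\le\kappa_k^J(e):=32HJ\,\nu_{k-1}(x)P_{k-1}(e),\qquad
g_f(y)\le D_k^J(y).
\]
\end{definition}
The capacity $\kappa_k^J$ plays the role of the trusted transition set. It is a relative bound, so it still makes sense when no single transition is frequent. The planning call of segment $k$ solves
\begin{equation}\label{eq:plan}
\max\Bigl\{\eta\hV_{m-1}(p)+\sum_{J\in\cJ}J^2|f^J|\ :\ p\in\Pimix,\ f^J\text{ is trusted for }p\text{ at scale }J\Bigr\}
\end{equation}
to additive accuracy $1/(2W)$. The objective is bounded, so such a solution exists. Let $U_k^J$ and $g_k^J$ be the traffic and the deliveries of the returned flow $f_k^J$. After the new model is fitted, the demands become
\begin{align}
D_{k+1}^J(x)&=D_k^J(x)+\frac{64}{J^2}\,\omega_{M_k}(x)+\frac{J}{4H}\bigl(g_k^J(x)-4d_k(x)\bigr)_+,\label{eq:node-update}\\
D_{k+1}^J(e)&=D_k^J(e)+\frac1{4H^2}\,U_k^J(e).\label{eq:edge-update}
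\end{align}

The three increments have different jobs. The envelope term asks for coverage of everything that the current model considers reachable. Summed over scales, the resulting utility $\sum_JJ^2\min\{g,64\omega/J^2\}$ is a piecewise linear version of a log-barrier. The second term finds the deliveries that the old model promised and the new model does not confirm, and it requests them again with a large multiplier. The edge term asks for more data on heavily used edges, which raises their capacity.

\section{Theoretical Guarantees: Coverable MDP}\label{sec:theory}
\subsection{Per-Epoch Theoretical Analysis}\label{subsec:epoch}
The epoch and the context remain fixed. All statements in this subsection are deterministic and hold for any sequence of fitted models in $\cM$. Abbreviate $\hreg=\hreg_{m-1}$, evaluated in this context, let $L\ge|\cJ|$, and put
\begin{gather*}
\varepsilon_k=\EE_{\pi\sim\bar p_k}\bigl[\Hel^2(M_k(\pi),M_*(\pi))\bigr],\qquad
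B=1200H^4\sum_{k=1}^{3H}\varepsilon_k,\qquad
G=430CH^2L+20W^2B,\\
\Delta_k(x)=\Hel^2\bigl(M_k(\cdot\mid x),M_*(\cdot\mid x)\bigr),\qquad
\beta_k=16H^2\sum_x\nu_k(x)\Delta_k(x).
\end{gather*}
Extend $d_k$ to edges by $d_k(e)=d_k(x)P_{k-1}(e)$. The \emph{shortfall} at a destination $y$ is $z_k^J(y)=(g_k^J(y)-4d_k(y))_+$.

The first lemma says that trusted flows keep nearly all of their promises.
\begin{lemma}\label{lem:shortfall}
We have $\sum_{k=0}^{3H}\beta_k\le B$, and $\sum_{k=1}^{3H}|z_k^J|\le32HJB$ for every $J\in\cJ$.
\end{lemma}
As a result the demands stay small, and serving them costs little value.
\begin{lemma}\label{lem:demand}
For every $k\le3H$, we have $1+\sum_JJ^2|D_k^J|\le G$ and $\hreg(p_k)\le G/\eta$.
\end{lemma}
In segment $k$ and at scale $J$, call an edge \emph{congested} if $U_k^J(e)>\kappa_k^J(e)/2$. Call a destination \emph{scheduled} if $g_k^J(y)\ge D_k^J(y)/2$. By optimality, a good policy cannot send much mass to unscheduled destinations unless it overloads a congested edge.
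\begin{lemma}\label{lem:routing}
Fix $k$ and $\pi\in\Pi$. For each $J\in\cJ$, let $q^J\le\PP^{M_{k-1},\pi}$ be a flow such that
\begin{enumerate}
\item[(i)] $U_{q^J}\le\kappa_k^J$ on congested edges, and $U_{q^J}\le J^2\kappa_k^J$ on all other edges;
\item[(ii)] $g_{q^J}=0$ on scheduled destinations, and $g_{q^J}\le J^2D_k^J$ on all other destinations.
\end{enumerate}
Then $\sum_JJ^2|q^J|\le G+\eta\,\hreg(\pi)$.
\end{lemma}
The next lemma is the main step. It shows that $3H$ segments suffice at all scales at once.
\begin{lemma}\label{lem:coverage}
For every $\pi\in\Pi$ there are sets of trajectories $(\Omega_J)_{J\in\cJ}$ such that
\[
\PP^{M_*,\pi}\bigl(\Omega_J\cap\{x\text{ is visited}\}\bigr)\le J^2\nu_{3H}(x)\qquad\text{for all }J\text{ and }x,
\]
and
\[
\sum_{J\in\cJ}J^2\,\PP^{M_*,\pi}(\Omega_J^{\mathrm c})\le70H^2W^2B+6H\bigl(G+\eta\,\hreg(\pi)\bigr).
\]
\end{lemma}
\paragraph{Proof Sketch of Lemma~\ref{lem:coverage}}
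We label each of the $H$ positions of each true trajectory of $\pi$. A label can advance along one of two chains:
\[
\lab{new}\to\lab{light}\to\lab{queued}\to\lab{firm},
\qquad
\lab{new}\to\lab{retry}\to\lab{firm}.
\]
A \lab{light} position is covered by the ledger with ratio $J^2$. A \lab{firm} position is covered with ratio $32HJ$, so congestion can no longer block it. Consider the first position that is neither. If an earlier \lab{light} edge is congested, then \eqref{eq:edge-update} requests more data on it and it becomes \lab{queued}. Otherwise Lemma~\ref{lem:routing} shows that the position is scheduled, outside a small set of trajectories. It then advances either because the delivery is confirmed or because \eqref{eq:node-update} repeats the request. Failures at \lab{retry} and \lab{queued} positions are rare enough to discard. So every unfinished trajectory that is kept advances in every segment, and it can advance at most $3H$ times.

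Combining the scales gives the value estimate.
\begin{lemma}\label{lem:value}
For every $p\in\Pimix$,
\[
|V_{M_{3H}}(p)-V_*(p)|\le\frac{30000\,CH^3L}{W}+2000H^2LWB+\frac{60H\eta}{W}\,\hreg(p).
\]
\end{lemma}
The bounds of Lemmas~\ref{lem:demand} and~\ref{lem:value} are affine in the errors $\varepsilon_k$. This is what lets us average over contexts.

\subsection{Regret Analysis}\label{subsec:regret}
We have not optimized the constants.
\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:real} and~\ref{ass:cov} hold. Let $\delta_m=\delta/(6Hm^2)$, and let $\cE_m\in(0,2]$ be a deterministic nonincreasing sequence with $\cE_m\ge\min\{2,\cE_\cM^{\delta_m}(n_m)\}$. Set $a_0=1$ and
\[
L_m=\log\frac{16C}{\cE_m},\qquad
a_m=\min\bigl\{1,\,10^7H^5L_m\sqrt{C\cE_m}\bigr\},\qquad
\eta_m=\frac{400CH^2L_m}{a_{m-1}}.
\]
Let $\cJ_m$ consist of $16H$ and all $J=2^i\cdot16H$, $i\ge1$, with $J^2\le H^{-2}\sqrt{C/\cE_m}$. Then, with probability at least $1-\delta$, for all $N$ and all $T$ in the first $N$ epochs,
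\[
\Reg(T)\le3H\sum_{m=1}^Nn_m\min\{1,200a_{m-1}\}.
\]
\end{theorem}
In the two corollaries, $\cM$ is finite, $\Alg$ is maximum likelihood, and $\Lambda_N=\log(6HN^2|\cM|/\delta)$.

\begin{corollary}\label{cor:known}
Let $T\ge3H$ be known and let $N\ge1$. Put $b=(T/(3H))^{1/(2-2^{1-N})}$, and for $m\le N$ use $n_m=\lceil b^{2-2^{1-m}}\rceil$ and $\cE_m=\min\{2,2\Lambda_N/n_m\}$. Then at most $N$ epochs are started, and with probability at least $1-\delta$,
\[
\Reg(T)\lesssim H^{11/2}N\log(CT)\sqrt{C\Lambda_N}\;T^{\frac12+2^{-N}}.
\]
For $N=\lceil\log_2\log_2T\rceil$ we have $T^{2^{-N}}\le2$. Hence $3H\lceil\log_2\log_2T\rceil$ calls to each oracle give regret $\tO(H^{11/2}\sqrt{CT\log(|\cM|/\delta)})$.
\end{corollary}

\begin{corollary}\label{cor:unknown}
If $T$ is unknown, use $n_m=(m+1)!$ and $\cE_m=\min\{2,2\Lambda_m/n_m\}$. The number of epochs started by episode $T$ is $N=O(\log T/\log\log T)$. With probability at least $1-\delta$, simultaneously for all $T\ge3H$,
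\[
\Reg(T)\lesssim H^{11/2}N\log(CT)\sqrt{C\Lambda_NT}.
\]
\end{corollary}

\section{Lower Bounds: Coverable MDP}\label{sec:lower}
\subsection{Hard Instances}
A \emph{batched algorithm} divides the episodes into consecutive batches. At the start of a batch, it uses all earlier data and its own randomness to choose the length of the batch and a policy for each episode in it. An algorithm that makes $K$ estimation calls, and reacts to data only after such a call, has at most $K+1$ batches. This includes \texttt{DOERL} and Algorithm~\ref{alg:main}.

Our instances have a single context and consist of $N$ combination locks. Given $H\ge3$ and positive integers $A_1,\dots,A_N$, put $v_i=1/(NA_i)$. The initial state has one action. It leads to state $s_{i,2}$ with probability $v_i$ for each $i\in[N]$, and otherwise to an absorbing state with one action. For $2\le h\le H$, state $s_{i,h}$ has $A_i$ actions, of which one, $\theta_{i,h}$, is correct. For $h<H$ the correct action leads to $s_{i,h+1}$, and for $h=H$ it earns reward $1$. All other transitions lead to the absorbing state, and all other rewards are $0$.

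Let $\cM(A_1,\dots,A_N)$ be the class of these MDPs over all $\theta$. It satisfies Assumption~\ref{ass:cov} for all policies with $C=2$. Indeed, take $\omega=v_i$ on the nodes of lock $i$, and $\omega=1$ on the initial node at step $1$ and on the absorbing node at later steps. Then use $\sum_iA_iv_i=1$.

Lock $i$ is entered rarely and has many actions, so its first layer stays closed for about $A_i^2$ episodes. A learner with regret $R$ must open it completely within about $RA_i$ episodes. In between, each batch opens at most one layer. The following lemma makes these time windows disjoint.

\begin{lemma}\label{lem:locks}
Run a batched algorithm for $T$ episodes on a uniformly random member of $\cM(A_1,\dots,A_N)$. Let $R(t)$ be its expected regret in the first $t$ episodes. Suppose that real numbers $0=u_0\le u_1\le\dots\le u_N\le T$ satisfy, for all $i\in[N]$,
\begin{equation}\label{eq:windows}
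A_i^3\ge4HT,\qquad 4u_{i-1}\le A_i^2,\qquad u_i\ge4N^2A_i\bigl(R(\lceil u_i\rceil)+1\bigr).
\end{equation}
Then, with probability at least $1/4$, the algorithm uses more than $(H-2)N$ batches.
\end{lemma}

\subsection{Regret Analysis}
\begin{theorem}\label{thm:lower}
Let $H\ge3$, $N\ge1$, and $T\ge(4H)^8$. In each part below, the class has a single context, coverability $C=2$, and $\log|\cM|\le HN\log T$.
\begin{enumerate}
\item[(a)] There is a class such that every algorithm with at most $(H-2)N$ batches satisfies, on some member,
\[
\EE[\Reg(T)]\ge\frac{T^{\frac12+2^{-N-3}}}{32N^2}-1.
\]
\item[(b)] Let $\Gamma$ be a positive integer with $(16\Gamma N^2)^N\le T^{1/8}$. There is a class with the following property. If a batched algorithm has $\EE[\Reg(t)]\le\Gamma\sqrt t$ for all $t\le T$ on every member, then on some member it uses more than $(H-2)N$ batches with probability at least $1/4$.
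\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $T\to\infty$ with $3\le H\le\mathrm{polylog}(T)$, and consider finite classes satisfying Assumptions~\ref{ass:real} and~\ref{ass:cov}. To guarantee expected regret $\mathrm{poly}(H,C,\log|\cM|,\log T)\sqrt t$ at time $t=T$, it is necessary to use $(1-o(1))(H-2)\log_2\log_2T$ batches and sufficient to use $3H\lceil\log_2\log_2T\rceil$. To guarantee it at all times $t\le T$, it is necessary and sufficient to use $\Theta(H\log T/\log\log T)$ batches.
\end{corollary}

\section{Discussion}
The schedule of \citet{qian2024offline} and \citet{hu2026model} restarts from the first layer in every epoch. Under coverability this is necessary, because each new level of accuracy can expose a new part of the MDP of full depth. Up to a factor of three it is also sufficient, with black-box estimation and one planning call per fit. In particular, the dependence on $S$ and $A$ in the tabular $O(H+\log\log T)$ results cannot be replaced by coverability.

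Several questions remain. The leading constant lies between $1$ and $3$ for large $H$, and the factor $H^{11/2}$ in the regret is unlikely to be optimal. Our hard instances have rare states with polynomially many actions, and we do not know whether the product is necessary when every state has two actions. Linear MDPs with arbitrary action sets need not satisfy Assumption~\ref{ass:cov}, so our theorem does not cover them. Finally, it would be useful to identify classes for which \eqref{eq:plan} can be solved in polynomial time.

\appendix

\section{Mathematical Tools}
\begin{lemma}\label{lem:hellinger}
Let $M,M'$ be MDPs, let $p\in\Pimix$, and put $\varepsilon=\EE_{\pi\sim p}[\Hel^2(M(\pi),M'(\pi))]$. Then:
\begin{enumerate}
\item[(a)] $\sum_x\bigl(\sqrt{d_M^p(x)}-\sqrt{d_{M'}^p(x)}\bigr)^2\le H\varepsilon$.
\item[(b)] $\sum_xd_M^p(x)\,\Hel^2(M(\cdot\mid x),M'(\cdot\mid x))\le4H\varepsilon$.
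\item[(c)] For $u,w\ge0$, we have $u\le2w+2(\sqrt u-\sqrt w)^2$. If $u>2^{1/H}w$, then $u\le16H^2(\sqrt u-\sqrt w)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The joint laws of the sampled policy and its trajectory under $M$ and $M'$ are at squared Hellinger distance $\varepsilon$. Fix a step, let $X$ be its node, and let $Y$ be its reward and next state. Denote their laws in the two MDPs by $P$ and $Q$. By data processing, both $\Hel^2(P_X,Q_X)$ and $\Hel^2(P_{XY},Q_{XY})$ are at most $\varepsilon$. Summing the first bound over steps gives (a). The triangle inequality gives
\[
\Hel(P_{XY},P_XQ_{Y\mid X})\le\Hel(P_{XY},Q_{XY})+\Hel(Q_X,P_X)\le2\sqrt\varepsilon.
\]
Squaring and summing over steps gives (b). The first part of (c) follows from $(a+b)^2\le2a^2+2b^2$. For the second, $\sqrt u-\sqrt w\ge(1-2^{-1/(2H)})\sqrt u$, and concavity gives $1-2^{-t/2}\ge t/4$ on $[0,1]$.
\end{proof}

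The next statement is a standard coupling form of the simulation lemma; compare \citet[Lemma~4.3]{levy2026towards}.
\begin{lemma}\label{lem:simulation}
For MDPs $M,M'$ and $\pi\in\Pi$, let $\gamma(x)=\Hel(M(\cdot\mid x),M'(\cdot\mid x))$, and let $x_1,\dots,x_H$ be the visited nodes. Then
\[
|V_M(\pi)-V_{M'}(\pi)|\le2\,\EE^{M,\pi}\Bigl[\min\Bigl\{1,\sum_{h=1}^H\gamma(x_h)\Bigr\}\Bigr].
\]
\end{lemma}
\begin{proof}
Couple the two trajectories, using the same actions and maximally coupled outcomes until they first differ. The left side is at most the probability that they ever differ. Let $h_0$ be the first step at which $\sum_{h\le h_0}\gamma(x_h)>1$ along the trajectory of $M$, with $h_0=H+1$ if there is none. The event $\{h<h_0\}$ is determined by $x_1,\dots,x_h$. So the probability of a first difference before step $h_0$ is at most $\EE[\sum_{h<h_0}\gamma(x_h)]$. Both this quantity and $\PP(h_0\le H)$ are at most $\EE[\min\{1,\sum_h\gamma(x_h)\}]$.
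\end{proof}

\begin{lemma}[Lagged calibration, \citealp{hu2026model}]\label{lem:calibration}
Let $1=a_0\ge a_1\ge\dots>0$. Suppose that for all $m\ge1$ and all contextual meta-policies $p$,
\begin{equation}\label{eq:calibration}
|\hV_m(p)-V_*(p)|\le a_m+\frac{a_m}{100a_{m-1}}\,\hreg_{m-1}(p).
\end{equation}
Then $\hreg_m(p)\le2\,\reg(p)+10a_m$ and $\reg(p)\le2\,\hreg_m(p)+10a_m$ for all $m\ge0$ and all $p$.
\end{lemma}
\begin{proof}
The case $m=0$ holds because values lie in $[0,1]$. If the claim holds at $m-1$, then \eqref{eq:calibration} gives $|\hV_m(p)-V_*(p)|\le1.1a_m+0.02\,\reg(p)$. Hence $|\sup\hV_m-\sup V_*|\le1.1a_m$, and so $|\hreg_m(p)-\reg(p)|\le2.2a_m+0.02\,\reg(p)$. This implies both inequalities.
\end{proof}

\section{Proofs in Subsection~\ref{subsec:epoch}}
Call an edge \emph{$k$-good} if $P_k(e)\le2^{1/H}P_*(e)$ and $P_*(e)\le2^{1/H}P_k(e)$. Otherwise call it \emph{$k$-bad}. We use two facts. First, if all edges of a route $\sigma$ are $k$-good, including its destination when that is an edge, then for every $p\in\Pimix$,
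\begin{equation}\label{eq:good}
\tfrac12\PP^{M_*,p}(\sigma)\le\PP^{M_k,p}(\sigma)\le2\,\PP^{M_*,p}(\sigma).
\end{equation}
This holds for each policy, since the action probabilities agree and there are at most $H$ edges, and it is preserved by averaging. Second, Lemma~\ref{lem:hellinger}(c) and data processing give
\begin{equation}\label{eq:bad}
\sum_{e\ k\text{-bad}}\nu_k(x)\max\{P_k(e),P_*(e)\}\le16H^2\sum_x\nu_k(x)\Delta_k(x)=\beta_k.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:shortfall}]
Write $d_*^p=d_{M_*}^p$ and $\xi_k(x)=\bigl(\sqrt{d_k(x)}-\sqrt{d_*^{p_k}(x)}\bigr)^2$. Since $p_k\le2\bar p_k$, Lemma~\ref{lem:hellinger}(a) and (c) give
\begin{equation}\label{eq:xi}
|\xi_k|\le2H\varepsilon_k,\qquad d_k\le2d_*^{p_k}+2\xi_k,\qquad d_*^{p_k}\le2d_k+2\xi_k\quad\text{on nodes}.
\end{equation}
Also $\sum_{j\le k}p_j\le2k\bar p_k$, so $\nu_k\le4k\,d_*^{\bar p_k}+2\sum_{j\le k}\xi_j$. By Lemma~\ref{lem:hellinger}(b) and $\Delta_k\le2$,
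\[
\sum_x\nu_k(x)\Delta_k(x)\le16Hk\,\varepsilon_k+8H\sum_{j\le k}\varepsilon_j.
\]
The sum of the right side over $k\le3H$ is at most $72H^2\sum_k\varepsilon_k$. As $\beta_0=0$, we obtain
\begin{equation}\label{eq:betasum}
\sum_{k=0}^{3H}\beta_k\le1152H^4\sum_k\varepsilon_k\le B.
\end{equation}

Now fix $J$ and $k$. Split $g_k^J=g'+g''$, where $g''$ comes from the routes with a $(k-1)$-bad interior edge. The capacity constraint and \eqref{eq:bad} give
\[
|g''|\le\sum_{e\ (k-1)\text{-bad}}U_k^J(e)\le32HJ\beta_{k-1}.
\]
For the other routes, use $f_k^J\le\PP^{M_{k-1},p_k}$ and apply \eqref{eq:good} to the part of the route up to its last node. This gives
\[
g'(x)\le2d_*^{p_k}(x),\qquad g'(e)\le2d_*^{p_k}(x)P_{k-1}(e).
\]
By \eqref{eq:xi}, $z_k^J(x)\le g''(x)+4\xi_k(x)$ and $z_k^J(e)\le g''(e)+4\xi_k(x)P_{k-1}(e)$. Therefore $|z_k^J|\le32HJ\beta_{k-1}+16H\varepsilon_k$. Sum over $k$ and use the first inequality in \eqref{eq:betasum}.
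\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:demand}]
We have $|U_k^J|\le H|f_k^J|\le H|D_k^J|$ and $|\omega_{M_k}|\le CH$. Hence $|D_1^J|\le64CH/J^2$ and
\[
|D_{k+1}^J|\le\Bigl(1+\frac1{4H}\Bigr)|D_k^J|+\frac{64CH}{J^2}+\frac J{4H}|z_k^J|.
\]
Since $(1+1/(4H))^{3H}\le2.2$, Lemma~\ref{lem:shortfall} gives $J^2|D_k^J|\le2.2\,(192CH^2+8J^4B)$ for $k\le3H$. The scales are dyadic, so
\begin{equation}\label{eq:geometric}
\sum_{J\in\cJ}J^4\le\tfrac{16}{15}W^2.
\end{equation}
Thus $\sum_JJ^2|D_k^J|\le423CH^2L+20W^2B\le G-1$.

Any $p$ with zero flows is feasible in \eqref{eq:plan}. Therefore
\[
\eta\bigl(\hV_{m-1}(p)-\hV_{m-1}(p_k)\bigr)\le\sum_JJ^2|f_k^J|+\frac1{2W}\le G.
\]
Take the supremum over $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:routing}]
Put $t=1/(2W)$, so that $tJ^2\le1/2$ for all $J\in\cJ$. Consider
\[
p=(1-t)p_k+t\delta_\pi,\qquad f^J=(1-t)f_k^J+tq^J,
\]
where $\delta_\pi$ is the point mass at $\pi$. Then $f^J\le\PP^{M_{k-1},p}$. On a congested edge both flows respect the capacity. On any other edge the traffic of $f^J$ is at most $\kappa_k^J/2+tJ^2\kappa_k^J\le\kappa_k^J$. At a scheduled destination the deliveries do not increase. At any other destination they are at most $D_k^J/2+tJ^2D_k^J\le D_k^J$.

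So this point is feasible, and it improves the objective of \eqref{eq:plan} by at most $1/(2W)=t$. Dividing by $t$ gives
\[
\eta\bigl(\hV_{m-1}(\pi)-\hV_{m-1}(p_k)\bigr)+\sum_JJ^2\bigl(|q^J|-|f_k^J|\bigr)\le1.
\]
Now use $\hV_{m-1}(p_k)-\hV_{m-1}(\pi)\le\hreg(\pi)$, $|f_k^J|\le|D_k^J|$, and Lemma~\ref{lem:demand}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coverage}]
Fix $\pi$ and a scale $J\ge16H$, and omit the superscript $J$. A \emph{path} is the edge sequence $(e_1,\dots,e_H)$ of a trajectory, with nodes $x_1,\dots,x_H$. The \emph{mass} of a set of paths is its probability under $\PP^{M_*,\pi}$.

We run a process with $3H$ rounds, which is used only in the analysis. Initially every position $h\in[H]$ of every path has label \lab{new}. Each round discards some paths and changes some labels. A position is \emph{covered} if it is \lab{light}, \lab{queued}, or \lab{firm}. A path is \emph{finished} if all its positions are \lab{light} or \lab{firm}.

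For a label $\ell$, let $w_k^\ell(e)$ be the mass of the paths that remain after round $k$, contain $e$, and have label $\ell$ at the position of $e$. Let $w_k^{\mathrm{cov}}$ be the sum over the three covered labels. We maintain, for all edges,
\begin{align}
w_k^{\mathrm{cov}}(e)&\le J^2\,\nu_k(x)P_*(e),\tag{I1}\label{I1}\\
w_k^{\lab{firm}}(e)&\le32HJ\,\nu_k(x)P_*(e),\tag{I2}\label{I2}\\
w_k^{\lab{retry}}(e)&\le\tfrac12HJ\,D_{k+1}(x)P_*(e),\tag{I3}\label{I3}\\
w_k^{\lab{queued}}(e)&\le\tfrac12HJ\,D_{k+1}(e).\tag{I4}\label{I4}
\end{align}
These are trivial for $k=0$. Assume them at $k-1$. In round $k$, ``good'' means $(k-1)$-good, and ``congested'' and ``scheduled'' refer to segment $k$.

\medskip\noindent\emph{Step 1: bad edges.}
Discard every path with a bad edge at a covered position. By \eqref{I1} and \eqref{eq:bad}, this removes mass at most $J^2\beta_{k-1}$.

Finished paths take no further part in the round. For each other remaining path, its \emph{active position} $h$ is the first position that is neither \lab{light} nor \lab{firm}. Its \emph{target} $y$ is $e_h$ if that position is \lab{queued}, and $x_h$ otherwise. Its \emph{active route} is $(e_1,\dots,e_{h-1};y)$. All edges of the active route lie at covered positions, so they are good.

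Fix an edge $e$ at step $h$. By \eqref{eq:good}, the probability of reaching $x$ through good edges is at most $2d_{M_{k-1}}^\pi(x)\le2\omega_{M_{k-1}}(x)$. Given this event, the next edge is $e$ with probability $P_*(e)$. Since $D_k(x)\ge64\,\omega_{M_{k-1}}(x)/J^2$,
\begin{equation}\label{eq:newmass}
\text{mass}\{h\text{ is active and \lab{new}},\ e_h=e\}\le\frac{J^2}{32}D_k(x)P_*(e).
\end{equation}

\medskip\noindent\emph{Step 2: congestion.}
If a path has a \lab{light} position before its active position whose edge is congested, relabel the first such position \lab{queued}. The path then takes no further part in the round. Such an edge $e$ is good and congested. By \eqref{I1}, the mass that becomes \lab{queued} at $e$ is at most
\[
J^2\nu_{k-1}(x)P_*(e)\le\frac{J}{16H}\kappa_k(e)\le\frac J{8H}U_k(e)=\tfrac12HJ\bigl(D_{k+1}(e)-D_k(e)\bigr).
\]
No other step creates \lab{queued} labels, so \eqref{I4} holds at $k$.

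\medskip\noindent\emph{Step 3: unscheduled targets.}
Among the paths still taking part, discard those whose target is not scheduled. Let $q_k(\sigma)$ be half the mass of the paths discarded in this step whose active route is $\sigma$. The discarded mass is $2|q_k|$. We check that $q_k$ satisfies the hypotheses of Lemma~\ref{lem:routing}.

By \eqref{eq:good}, $q_k\le\PP^{M_{k-1},\pi}$. Every interior edge of these routes is good and is \lab{light} or \lab{firm}. Hence \eqref{I1} gives
\[
U_{q_k}(e)\le J^2\nu_{k-1}(x)P_{k-1}(e)\le J^2\kappa_k(e).
\]
If $e$ is congested, then it is \lab{firm} on these routes because of Step~2. In that case \eqref{I2} gives
\[
U_{q_k}(e)\le32HJ\,\nu_{k-1}(x)P_{k-1}(e)=\kappa_k(e).
\]
The deliveries vanish on scheduled destinations by construction. Summing \eqref{eq:newmass} and \eqref{I3} over the edges leaving $x$ gives $g_{q_k}(x)\le\frac12(J^2/32+HJ/2)D_k(x)\le J^2D_k(x)$. Finally, \eqref{I4} at $k-1$ gives $g_{q_k}(e)\le J^2D_k(e)$.

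\medskip\noindent\emph{Step 4: scheduled targets.}
Each path still taking part has its labels from round $k-1$ and a target $y$ with $g_k(y)\ge D_k(y)/2$. Call $y$ \emph{confirmed} if $D_k(y)\le16d_k(y)$.

If the target is confirmed, relabel the active position as in the following table. The bounds come from \eqref{eq:newmass}, \eqref{I3}, and \eqref{I4}, in that order. The last row also uses that the edge $e$ is good.
\[
\begin{array}{ll}
\text{change of label}&\text{mass changed at edge }e\text{ is at most}\\[2pt]\hline\\[-8pt]
\lab{new}\to\lab{light}&\tfrac12J^2\,d_k(x)P_*(e)\\[2pt]
\lab{retry}\to\lab{firm}&8HJ\,d_k(x)P_*(e)\\[2pt]
\lab{queued}\to\lab{firm}&8HJ\,d_k(x)P_{k-1}(e)\le16HJ\,d_k(x)P_*(e)
\end{array}
\]
Only the first two rows create covered positions, and $8HJ\le J^2/2$. Only the last two create \lab{firm} positions. Since $\nu_k=\nu_{k-1}+d_k$, both \eqref{I1} and \eqref{I2} hold at $k$.

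If the target is not confirmed, then $z_k(y)\ge D_k(y)/2-D_k(y)/4$, that is, $D_k(y)\le4z_k(y)$. If the active position is \lab{new}, relabel it \lab{retry}. By \eqref{eq:newmass} and \eqref{eq:node-update}, the mass changed at $e$ is at most
\[
\tfrac18J^2z_k(x)P_*(e)\le\tfrac12HJ\bigl(D_{k+1}(x)-D_k(x)\bigr)P_*(e),
\]
so \eqref{I3} holds at $k$. If the active position is \lab{retry} or \lab{queued}, discard the path. By \eqref{I3} and \eqref{I4} at $k-1$, this removes mass at most $\frac12HJ\cdot4|z_k|=2HJ|z_k|$. This completes round $k$.

\medskip\noindent\emph{Conclusion.}
Let $\Omega_J$ be the set of trajectories whose path is never discarded. A finished path keeps its labels. In each round, an unfinished path that is not discarded changes exactly one label. A position changes label at most three times, and after three changes it is \lab{firm}. So a remaining path either finishes early or undergoes $3H$ changes, after which all its positions are \lab{firm}. In both cases it is finished after round $3H$. Summing \eqref{I1} over the edges leaving $x$ gives the first claim.

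Adding the discarded masses and using Lemma~\ref{lem:shortfall},
\[
\PP^{M_*,\pi}(\Omega_J^{\mathrm c})\le\sum_{k=1}^{3H}\bigl(J^2\beta_{k-1}+2HJ|z_k^J|+2|q_k^J|\bigr)\le65H^2J^2B+2\sum_{k=1}^{3H}|q_k^J|.
\]
Multiply by $J^2$ and sum over $J$. Apply \eqref{eq:geometric} to the first term. For each $k$, apply Lemma~\ref{lem:routing} to the family $(q_k^J)_{J\in\cJ}$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Values and $\hreg$ are affine in $p$, so it suffices to treat a single $\pi\in\Pi$. Expectations below are under $M_*(\pi)$, and $\Delta=\Delta_{3H}$. Take the sets of Lemma~\ref{lem:coverage} and put $\Sigma=\sum_JJ^2\PP(\Omega_J^{\mathrm c})$. By the definition of $G$,
\begin{equation}\label{eq:Sigma}
\Sigma\le2580CH^3L+190H^2W^2B+6H\eta\,\hreg(\pi).
\end{equation}
Let $I$ be the smallest $J\in\cJ$ such that the trajectory lies in $\Omega_J$, with $I=\infty$ if there is none. Then $\PP(I=\infty)\le\Sigma/W$. If $I=J>16H$, the trajectory lies outside $\Omega_{J/2}$. Hence
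\[
\EE[I^2;\,I<\infty]\le256H^2+4\Sigma.
\]
The first claim of Lemma~\ref{lem:coverage} and Lemma~\ref{lem:shortfall} give
\[
\EE\Bigl[I^{-2}\sum_h\Delta(x_h);\,I<\infty\Bigr]\le\sum_{J\in\cJ}\sum_x\nu_{3H}(x)\Delta(x)\le\frac{LB}{16H^2}.
\]
When $I<\infty$, the inequality of arithmetic and geometric means gives $\sqrt{\Delta(x_h)}\le I^2/(HW)+HW\Delta(x_h)/(4I^2)$. By Lemma~\ref{lem:simulation},
\[
|V_{M_{3H}}(\pi)-V_*(\pi)|\le2\Bigl(\frac\Sigma W+\frac{256H^2+4\Sigma}W+\frac{LWB}{64H}\Bigr).
\]
Substituting \eqref{eq:Sigma} proves the lemma.
\end{proof}

\section{Proofs in Subsection~\ref{subsec:regret}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the past, the episodes of a segment are independent and come from a fixed contextual meta-policy. Since $\sum_m3H\delta_m\le\delta$, with probability at least $1-\delta$ we have $\EE_c[\varepsilon_k]\le\cE_m$ in every segment $k$ of every epoch $m$. Work on this event. Then $\EE_c[B]\le3600H^5\cE_m$ in epoch $m$.

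We have $L_m\ge\log8>2$. The function $u\mapsto\sqrt u\log(16C/u)$ is increasing on $(0,2]$, so $a_m$ is nonincreasing. If $2^i\cdot16H\in\cJ_m$ with $i\ge1$, then $16^i\le C/\cE_m$. Hence $|\cJ_m|\le L_m$, and the lemmas of Subsection~\ref{subsec:epoch} apply with $L=L_m$.

We verify \eqref{eq:calibration}. It is trivial if $a_m=1$. If $a_m<1$, then $H^{-2}\sqrt{C/\cE_m}\ge(16H)^2$, and therefore
\begin{equation}\label{eq:W}
\frac1{4H^2}\sqrt{C/\cE_m}\le W_m\le\frac1{H^2}\sqrt{C/\cE_m}.
\end{equation}
Average Lemma~\ref{lem:value} over contexts. The average of the per-context pseudo-regrets is $\hreg_{m-1}(p)$, because the supremum over contextual meta-policies is taken separately in each context. The first two terms of the bound sum to at most
\[
(1.2\cdot10^5+7.2\cdot10^6)\,H^5L_m\sqrt{C\cE_m}\le a_m.
\]
The coefficient of $\hreg_{m-1}(p)$ is
\[
\frac{60H\eta_m}{W_m}\le\frac{96000H^5L_m\sqrt{C\cE_m}}{a_{m-1}}\le\frac{a_m}{100a_{m-1}}.
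\]
So Lemma~\ref{lem:calibration} applies.

Now consider an epoch with $a_{m-1}<1$. Then $a_m<1$, and \eqref{eq:W} gives
\[
\EE_c[G]\le430CH^2L_m+72000CH\le36430\,CH^2L_m.
\]
By Lemma~\ref{lem:demand}, $\hreg_{m-1}(p_k)\le92a_{m-1}$ for every $k$. The same holds for the mixture $\bar p_k$. Lemma~\ref{lem:calibration} then gives $\reg(\bar p_k)\le200a_{m-1}$. In every epoch we also have $\reg(\bar p_k)\le1$. Summing over the $3Hn_m$ episodes of each epoch finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
Since $b\ge1$, the sequence $n_m$ is nondecreasing, so $\cE_m$ is admissible in Theorem~\ref{thm:main}. Since $n_N=\lceil T/(3H)\rceil$, the run ends by epoch $N$. For $m\le N$ we have $L_m\lesssim\log(CT)$ and
\begin{equation}\label{eq:am}
a_m\lesssim H^5\log(CT)\sqrt{C\Lambda_N/n_m}.
\end{equation}
Moreover $n_1\le2b$, and for $2\le m\le N$,
\[
\frac{n_m}{\sqrt{n_{m-1}}}\le\frac{2b^{2-2^{1-m}}}{b^{1-2^{1-m}}}=2b.
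\]
Theorem~\ref{thm:main} gives $\Reg(T)\lesssim H^6N\log(CT)\sqrt{C\Lambda_N}\,b$. Finally, $1/(2-2^{1-N})\le\frac12+2^{-N}$, so $b\le H^{-1/2}T^{1/2+2^{-N}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
The sequence $\cE_m$ is nonincreasing because $\Lambda_{m+1}\le2\Lambda_m$. The first epoch contributes at most $6H$. If $N\ge2$ epochs have started by episode $T$, then $3H\cdot N!\le T$. This gives the bound on $N$, and it gives \eqref{eq:am} for $m<N$. Furthermore,
\[
\sum_{m=2}^N\frac{n_m}{\sqrt{n_{m-1}}}=\sum_{m=2}^N(m+1)\sqrt{m!}\lesssim N\sqrt{N!}\le N\sqrt{T/H}.
\]
Substitute into Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}
\begin{proof}[Proof of Lemma~\ref{lem:locks}]
Let $t_{i,h}\in[T]\cup\{\infty\}$ be the first episode in which $\theta_{i,h}$ is played at $s_{i,h}$. Let $b_{i,h}$ be the index of the batch containing that episode, with $b_{i,h}=\infty$ if $t_{i,h}=\infty$. Clearly $t_{i,2}\le\dots\le t_{i,H}$.

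Draw in advance all randomness of the algorithm and of its policies, and the first transition of every episode. These are independent of $\theta$, and given them the run is a function of $\theta$. For a pair $(i,h)$, the \emph{blank run} is the run in which no action at $s_{i,h}$ is correct and everything else is unchanged. If necessary, extend the algorithm arbitrarily, as a batched algorithm, to the histories that this produces. The blank run does not depend on $\theta_{i,h}$.

The real run agrees with the blank run until $\theta_{i,h}$ is first played at $s_{i,h}$. In particular, the batch containing that episode has the same length and the same policies in both runs. Throughout this batch the two runs play the same actions at $s_{i,h}$, since $\theta_{i,h}$ affects an episode only after that action is chosen. We prove three estimates.

\medskip\noindent\emph{A lock does not start early.}
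Use the blank run for $(i,2)$. If $t_{i,2}\le u_{i-1}$, then $\theta_{i,2}$ is among the actions that this run plays at $s_{i,2}$ by episode $u_{i-1}$. The expected number of such plays is at most $u_{i-1}v_i$. Therefore
\[
\PP(t_{i,2}\le u_{i-1})\le\frac{u_{i-1}v_i}{A_i}=\frac{u_{i-1}}{NA_i^2}\le\frac1{4N}.
\]

\medskip\noindent\emph{A batch opens at most one layer of a lock.}
Fix $2\le h<H$. Let $X$ be the number of visits to $s_{i,h+1}$ in batch $b_{i,h}$, with $X=0$ if $t_{i,h}=\infty$. Then $X$ is at most the number of times the blank run for $(i,h)$ plays $\theta_{i,h}$ at $s_{i,h}$. That run visits $s_{i,h}$ at most $Tv_i$ times in expectation, so $\EE[X]\le Tv_i/A_i$.

The state $s_{i,h+1}$ is not visited before batch $b_{i,h}$. So this batch, the number $X$, and the $X$ actions played at $s_{i,h+1}$ during the batch do not depend on $\theta_{i,h+1}$. Hence $\PP(b_{i,h+1}=b_{i,h}<\infty)\le\EE[X]/A_i$. Summing over $h$,
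\[
\PP\bigl(b_{i,h+1}=b_{i,h}<\infty\text{ for some }h\bigr)\le\frac{HT}{NA_i^3}\le\frac1{4N}.
\]

\medskip\noindent\emph{A lock does not finish late.}
Put $u=\lceil u_i\rceil$. The optimal policy is rewarded whenever it enters a lock. So $R(u)$ is the expected number of episodes among the first $u$ that enter a lock and earn nothing. Of the entries into lock $i$ in episodes $1,\dots,\min\{t_{i,H},u\}$, at most one is rewarded. The event $\{t_{i,H}\ge t\}$ is independent of the first transition of episode $t$, so the expected number of these entries is $v_i\EE[\min\{t_{i,H},u\}]$. This quantity is therefore at most $R(u)+1$. By Markov's inequality,
\[
\PP(t_{i,H}>u_i)\le\frac{R(u)+1}{v_iu_i}\le\frac1{4N}.
\]

\medskip
By a union bound, with probability at least $1/4$ none of these $3N$ events occurs. In that case, for every $i$,
\[
u_{i-1}<t_{i,2}\le t_{i,H}\le u_i
\qquad\text{and}\qquad
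b_{i,H}\ge b_{i,2}+H-2.
\]
The first property gives $b_{i+1,2}\ge b_{i,H}$ for $i<N$. Thus $b_{N,H}\ge1+(H-2)N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts we use $\cM(A_1,\dots,A_N)$ with $T^{3/8}\le A_i\le T$. Then $\log|\cM|\le HN\log T$. Also $A_i^3\ge T^{9/8}\ge4HT$, which is the first condition in \eqref{eq:windows}. The second condition is trivial for $i=1$.

(a) Put $\lambda=2^{-N-3}$ and $\rho_i=(2^{N-i+1}-1)\lambda$. Then $\rho_i<1/8$, $\rho_N=\lambda$, and $\rho_{i-1}-\lambda=2\rho_i$. For $i\in[N]$ choose
\[
A_i=\lceil T^{1/2-\rho_i}\rceil,\qquad u_i=\tfrac14T^{1+\lambda-\rho_i}.
\]
The $u_i$ increase to $u_N=T/4$. For $i\ge2$ we have $4u_{i-1}=T^{1-2\rho_i}\le A_i^2$. Suppose that the claimed bound fails on every member. Then $R(t)+1\le T^{1/2+\lambda}/(32N^2)$ for all $t\le T$, so
\[
4N^2A_i\bigl(R(\lceil u_i\rceil)+1\bigr)\le8N^2T^{1/2-\rho_i}\cdot\frac{T^{1/2+\lambda}}{32N^2}=u_i.
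\]
By Lemma~\ref{lem:locks}, the algorithm uses more than $(H-2)N$ batches with positive probability. This is a contradiction.

(b) Put $r=16\Gamma N^2$, and for $i\in[N]$ choose the integers
\[
A_i=\lceil T^{3/8}\rceil r^{i-1},\qquad u_i=(rA_i/2)^2.
\]
Since $r^N\le T^{1/8}$, we have $A_N\le u_N\le T$. For $i\ge2$ we have $4u_{i-1}=A_i^2$. Finally,
\[
4N^2A_i\bigl(R(u_i)+1\bigr)\le8\Gamma N^2A_i\sqrt{u_i}=u_i.
\]
Lemma~\ref{lem:locks} gives the conclusion for a uniformly random member, and hence for some fixed member.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Sufficiency follows from Corollaries~\ref{cor:known} and~\ref{cor:unknown} with $\delta=1/T$, together with $\Reg(t)\le t$.

For necessity, consider the classes of Theorem~\ref{thm:lower} with $N\le\log T$. On these classes, the assumed regret bound is at most $\Gamma\sqrt t$ for an integer $\Gamma\le(\log T)^{O(1)}$. Choose
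\[
N=\Bigl\lfloor\log_2\frac{\log T}{\alpha\log\log T}\Bigr\rfloor
\]
for a constant $\alpha$. Then $T^{2^{-N-3}}\ge(\log T)^{\alpha/8}$. For large enough $\alpha$ and $T$, the lower bound in part (a) exceeds $\Gamma\sqrt T$. So more than $(H-2)N$ batches are needed, and $N=(1-o(1))\log_2\log_2T$.

For the guarantee at all times, choose $N=\lfloor\log T/(\alpha\log\log T)\rfloor$. For large enough $\alpha$ we have $(16\Gamma N^2)^N\le T^{1/8}$, and part (b) applies.
\end{proof}

\end{document}
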